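\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amssymb,mathtools,amsthm,algorithm,algorithmic}
\let\labelindent\relax
\usepackage{enumitem}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\begin{document}

\title{Closed-Loop Dynamic Mode Decomposition from Arbitrary Open-Loop Data: Stability and Near-Optimality for Smooth Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops an eigendecomposition-based dynamic mode decomposition (DMD) that predicts the response of a control-affine system to a given feedback law from open-loop trajectories. The feedback enters through one damping term, the Gram matrix of its mismatch with the recorded inputs. For sufficiently smooth systems and feedback laws, and Mat\'ern kernels, the resulting linear model obeys a growth bound that does not depend on the data. For every finite data set in a compact domain, and every closed-loop trajectory that stays in the domain over a finite horizon, the prediction error is at most $C\mathcal R^{(k-1)/(k+1)}$. Here $k$ is a smoothness index, $C$ is independent of the data, and $\mathcal R$ is the largest change of the trajectory under bounded Sobolev perturbations of the system that fit the same records, up to a tolerance set by the disturbances and the segmentation of the records. In particular, on disturbance-free records that are cut ever more finely, the predictions converge whenever the records determine the trajectory among such perturbations. The dominant eigenvalues and modes also converge, with multiplicity and without spectral pollution, provided the data are rich and disturbance-free, the domain is invariant and attracted to an exponentially stable equilibrium, and the kernel and the damping are adapted to the closed loop. Finally, for the integrator $\dot x=u$, predictions diverge on generic rich data if the damping is replaced by the projection used in control Liouville DMD, or if exponential dot product kernels are used with a non-affine polynomial feedback law.
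\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ynamic} mode decomposition (DMD) aims to express the trajectories of a nonlinear system as sums of exponentials,
\begin{equation}\label{eq:dmd}
x(t)\approx\hat x(t)=\sum_{j}\xi_j\varphi_j(x_0)\mathrm e^{\lambda_jt}.
\end{equation}
The eigenvalues $\lambda_j$, eigenfunctions $\varphi_j$, and modes $\xi_j$ come from a matrix, built from data, that stands in for the Koopman operator \cite{Kutz} or, in continuous time, for the Liouville operator \cite{LDMD}. In control, the trajectories of interest belong to a closed loop that has not yet been run, so the matrix has to be built from experiments performed with other inputs.

Rosenfeld and Kamalapurkar \cite{RK} use control Liouville operators and control occupation kernels to derive two algorithms for this problem. The first is based on a singular value decomposition. It converges for polynomial systems and rich data, but it returns a nonlinear vector field that must then be integrated. The second, control Liouville DMD (CLDMD), returns the \emph{direct prediction} \eqref{eq:dmd}. It is presented in \cite{RK} as a heuristic. Its direct prediction fails there on a Duffing oscillator, and the linearity of the model is suggested as the cause. This leaves open whether \eqref{eq:dmd} can be made to converge from open-loop data, and how much accuracy is lost by insisting on a linear model.

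This paper shows that, for smooth systems on a fixed horizon, little is lost, whatever the data. The construction starts from the Liouville DMD matrix that \emph{ignores} the input and subtracts a Gram matrix that measures how far the recorded inputs are from the queried feedback. Three results are proved for the resulting penalized CLDMD (PCLDMD).
\begin{enumerate}[leftmargin=*]
\item With Mat\'ern kernels, and as long as the queried trajectory stays in a fixed compact domain, the error of \eqref{eq:dmd} on \emph{each individual data set} is bounded by a power of the ambiguity that this data set leaves among Sobolev perturbations of the system (Theorem~\ref{thm:optimal}). The power tends to one as the smoothness increases. No condition is placed on the distribution, separation, or excitation of the data, and the domain need not be invariant.
\item On an invariant domain attracted to an exponentially stable equilibrium, with rich disturbance-free data and a kernel and penalty adapted to the closed loop, the eigenvalues in a half-plane converge with the correct multiplicities, and so do the associated modes. After the leading eigenvalue is set to zero, \eqref{eq:dmd} converges uniformly for all $t\ge0$ (Theorem~\ref{thm:spectrum}).
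\item Both the penalty and the choice of kernel matter. For the integrator $\dot x=u$ and generic rich data, the direct predictions of CLDMD are unbounded with the Mat\'ern kernels. For non-affine polynomial feedback they are also unbounded with the kernels used in \cite{RK}. Under regularity conditions on the kernels, a dissipation inequality is necessary and sufficient for PCLDMD to converge on all rich data from this system (Theorem~\ref{thm:divergence}).
\end{enumerate}

The remainder of the paper is arranged as follows. Section~\ref{sec:problem} states the problem and the benchmark. Section~\ref{sec:operators} explains the approach and reviews related work. Section~\ref{sec:kernels} identifies suitable kernels. Section~\ref{sec:algorithm} presents the algorithm and proves its stability. Sections~\ref{sec:prediction}, \ref{sec:spectrum}, and \ref{sec:divergence} prove the three results above. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} gives conclusions.

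\section{Problem Statement}\label{sec:problem}
Let $X\subset\R^n$ be compact, and fix integers $k\ge2$ and $s>k+1+n/2$. The unknown functions $f:\R^n\to\R^n$ and $g:\R^n\to\R^{n\times m}$ and the known feedback law $\mu:\R^n\to\R^m$ belong to $C^s_b$, the class of functions with bounded continuous derivatives up to order $s$. Functions that are $C^s$ near $X$ can be brought into this class by a cutoff, so systems with finite escape times are included.

The data are $M$ \emph{records} $(\gamma_i,u_i)$. Here $u_i:[0,T_i]\to\R^m$ is bounded and measurable, $\gamma_i:[0,T_i]\to X$ is absolutely continuous, and
\begin{equation}\label{eq:data}
\dot\gamma_i=f(\gamma_i)+g(\gamma_i)u_i+w_i,\qquad \sum_{i=1}^M\int_0^{T_i}|w_i|^2\dd t\le\bar w^2.
\end{equation}
The disturbances $w_i$ are unknown, and the bound $\bar w\ge0$ is known. One experiment may be cut into many records. The goal is to predict, in the form \eqref{eq:dmd}, a solution $x:[0,T]\to X$ of
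\begin{equation}\label{eq:closed}
\dot x=F(x)\coloneqq f(x)+g(x)\mu(x),\qquad x(0)=x_0 .
\end{equation}

Write $\bar u=[1\;\;u^\top]$ and $\bar\mu=[1\;\;\mu^\top]$. Let $\mathcal W^j$ be the Sobolev space on $\R^n$ with norm $\|h\|_j=\|(1-\Delta)^{j/2}h\|_{L^2}$. Note that $\mathcal W^{s-1}\subset C_b^k$. Predictions are measured against the following quantity.

\begin{definition}\label{def:radius}
For $a\ge0$, consider all $\Theta\in(\mathcal W^{s-1})^{n\times(m+1)}$ such that
\begin{equation}\label{eq:competitor}
\|\Theta\|_{s-1}\le1\qquad\text{and}\qquad\sum_{i=1}^M\int_0^{T_i}\big|\Theta(\gamma_i)\bar u_i^\top\big|^2\dd t\le a^2 .
\end{equation}
Let $x_\Theta$ solve \eqref{eq:closed} with $[f\;\;g]$ replaced by $[f\;\;g]+\Theta$. The \emph{ambiguity} of the data is
\[
\mathcal R(a)\coloneqq\sup_\Theta\max_{0\le t\le T}|x_\Theta(t)-x(t)|.
\]
\end{definition}

Each perturbed system produces exactly the same records under a disturbance that differs from the true one by at most $a$ in $L^2$. Hence every predictor, linear or not, has worst-case error at least $\mathcal R(a)/2$ over these systems, even if it uses the complete records and their derivatives.

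\section{Operators and Dynamic Mode Decomposition}\label{sec:operators}
Let $\tilde H$ and $H_0$ be real reproducing kernel Hilbert spaces (RKHSs) on $\R^n$ with continuous kernels $\tilde K$ and $K_0$. Let $H=H_0^{1\times(m+1)}$ be the corresponding space of row vectors. The control Liouville operator maps $h\in\tilde H$ to $Ah=\nabla h^\top[f\;\;g]$. Following \cite{RK}, each record defines an occupation kernel, a kernel difference, a control occupation kernel, and a feedback control occupation kernel:
\begin{align*}
r_i&=\int_0^{T_i}\tilde K(\cdot,\gamma_i)\dd t,& d_i&=\tilde K(\cdot,\gamma_i(T_i))-\tilde K(\cdot,\gamma_i(0)),\\
\beta_i&=\int_0^{T_i}\bar u_iK_0(\cdot,\gamma_i)\dd t,& \varpi_i&=\int_0^{T_i}\bar\mu(\gamma_i)K_0(\cdot,\gamma_i)\dd t .
\end{align*}
The Gram matrices of the $r_i$ and of the $\beta_i$ are $G_r$ and $G_\beta$, and the interaction matrices are $\tilde I=(\ip{r_i}{d_j})_{i,j}$ and $I=(\ip{\varpi_i}{\beta_j})_{i,j}$. The column of the $r_i$ is denoted by $r$, their span by $V$, and the orthogonal projection onto a subspace $Z$ by $P_Z$.

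Let $\tilde H_X$ and $H_X$ be the closed spans of the kernel functions centered in $X$. Projection onto $\tilde H_X$ does not change values on $X$, so $\tilde H_X$ is identified with the space of restrictions to $X$. An infinite sequence of records is called \emph{rich} if the $\beta_i$ span a dense subspace of $H_X$. This is one of the three density hypotheses of \cite{RK}.

\subsection{The Projection Approach}
An $M\times M$ matrix $\Lambda$ defines an operator $\hat A(a^\top r)=(\Lambda a)^\top r$ on $V$ when $G_r$ is invertible. If $h_{\mathrm{id},j}\in\tilde H$ agrees on $X$ with the $j$th coordinate, then the associated direct prediction is
\begin{equation}\label{eq:direct}
\hat x_j(t)=\big(\mathrm e^{t\hat A}P_Vh_{\mathrm{id},j}\big)(x_0)=\big\langle h_{\mathrm{id},j},\mathrm e^{t\hat A^*}P_V\tilde K(\cdot,x_0)\big\rangle .
\end{equation}
This equals \eqref{eq:dmd} if $\Lambda$ is diagonalizable, and Jordan blocks contribute polynomial factors otherwise. CLDMD uses $\Lambda=G_r^{-1}IG_\beta^{-1}\tilde I^\top$. That is, it applies $A$, projects onto the span of the $\beta_i$, multiplies by $\bar\mu^\top$, and projects onto $V$. The intermediate projection allows $\Lambda$ to have arbitrarily large positive eigenvalues, as Section~\ref{sec:divergence} shows.

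\subsection{The Penalty Approach}
Suppose that $\bar w=0$. If a combination of records satisfies $\sum_ic_i(\beta_i-\varpi_i)=0$, then it behaves like a record of the closed loop, although none of its members need be one. On such combinations the input can be ignored. In general the mismatch $\sum_ic_i(\beta_i-\varpi_i)$ is nonzero, and ignoring the input adds an error to the energy balance that is \emph{linear} in the mismatch. A damping term that is \emph{quadratic} in the mismatch dominates this error. The damping vanishes on true closed-loop trajectories, so the method remains consistent for every fixed value of its coefficient.

\subsection{Related Work}
Convergence of extended DMD in an iterated limit is proved in \cite{KM}. For kernel methods in discrete time, uniform error bounds in terms of the fill distance are obtained in \cite{Kohne} and extended to control systems in \cite{Bold}. Nonparametric control Koopman operators are studied in \cite{Bevanda}. In continuous time, \cite{Tang} combines Sobolev kernels with Yosida approximations and obtains bounds that depend on the sampling density and the regularization. The bound obtained here instead compares the error on each data set with what that data set determines.

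For autonomous systems, spectral pollution is controlled through residuals in \cite{BCC}, and the eigenvalues at an equilibrium of an analytic system are recovered in \cite{MM}. The importance of quasi-dissipativity for projected generators in $L^2$, and the appearance of large spurious eigenvalues without it, are noted in \cite{Cukarska}. Bounded composition operators on Fock and Gaussian spaces have affine symbols \cite{CMS,Gonzalez}; see also \cite{Colbrook}. Proposition~\ref{prop:fock} is an infinitesimal version of this fact.

Several ideas are borrowed. Combining records so that their inputs match a feedback law is the device of \cite{DPT} for linear systems. Definition~\ref{def:radius} follows optimal recovery \cite{MR} and data informativity \cite{vW}. The Sobolev energy estimate for transport and the Galerkin error splitting \cite{Thomee} are classical, as is the link between stability and convergence \cite{LR}. The spectral argument is in the spirit of \cite{KL}, its weight plays the role of an escape function \cite{FS}, and the divergence construction is related to spectral pollution in the essential numerical range \cite{BMT}. The contributions of this paper are the mismatch penalty and the three theorems.

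\section{Dissipative Reproducing Kernels}\label{sec:kernels}
For a finite signed measure $v$ on $X$, write $\tilde Kv=\int\tilde K(\cdot,y)\dd v(y)$, and define $K_0v$ likewise. Let $\partial\tilde K(y):\R^n\to\tilde H$ be the derivative of $y\mapsto\tilde K(\cdot,y)$, and set
\[
\mathcal Bv\coloneqq\int\partial\tilde K(y)F(y)\dd v(y),\qquad q(v)\coloneqq\big\langle\mathcal Bv,\tilde Kv\big\rangle=\int F\cdot\nabla(\tilde Kv)\dd v .
\]

\begin{definition}
The pair $(\tilde K,K_0)$ is \emph{admissible} if it meets the following requirements.
\begin{enumerate}[label={(R\arabic*)},leftmargin=*]
\item\label{R1} The operators $A$ and $J:h\mapsto[h\;\;0]$ are bounded from $\tilde H$ to $H$, the map $y\mapsto K_0(\cdot,y)\in H_0$ is $C^k$, and every polynomial agrees near $X$ with an element of $\tilde H$.
\item\label{R2} Multiplication by each component of $\mu$ is bounded on $H_0$.
\item\label{R3} There exists $\omega\in\R$ such that $q(v)\le\omega\|\tilde Kv\|^2$ for all finitely supported $v$ on $X$.
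\end{enumerate}
\end{definition}

Under \ref{R1}, the function $\tilde K(\cdot,y)=J^*[K_0(\cdot,y)\;\;0]$ is also $C^k$ in $y$, and
\begin{equation}\label{eq:Astar}
A^*\big(\bar uK_0(\cdot,y)\big)=\partial\tilde K(y)\big(f(y)+g(y)u\big).
\end{equation}

The reproducing kernel $\mathsf k_j$ of $\mathcal W^j$ is a Mat\'ern kernel \cite{Wendland}. A \emph{Mat\'ern pair} is a pair
\[
\tilde K(x,y)=\mathrm e^{\psi(x)}\mathsf k_s(x,y)\mathrm e^{\psi(y)},\qquad K_0=\mathsf k_{s-1},\qquad\psi\in C_c^\infty(\R^n).
\]
In this case $H_0=\mathcal W^{s-1}$, and $\tilde H$ is $\mathcal W^s$ with the norm $\|\mathrm e^{-\psi}h\|_s$. The weight is needed only in Section~\ref{sec:spectrum}, and $\psi=0$ suffices elsewhere. Define
\begin{equation}\label{eq:Omega}
\Omega\coloneqq s\,\lambda_{\max}\Big(\frac{DF+DF^\top}{2}\Big)-\frac12\operatorname{div}F+F\cdot\nabla\psi,\qquad\omega_*\coloneqq\max_X\Omega .
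\end{equation}

\begin{proposition}\label{prop:matern}
Every Mat\'ern pair is admissible. Moreover, the inclusion $\tilde H_X\to\mathcal W^{s-1}$ is compact, and for each $\omega>\omega_*$ there exists $C$ such that, for all finitely supported $v$ on $X$,
\begin{equation}\label{eq:garding}
q(v)\le\omega\|\tilde Kv\|_{\tilde H}^2+C\|\tilde Kv\|_{s-1}^2 .
\end{equation}
\end{proposition}
\begin{proof}
Requirements \ref{R1} and \ref{R2} follow from the Leibniz rule and from $\int|\xi|^{2k}(1+|\xi|^2)^{1-s}\dd\xi<\infty$. Requirement \ref{R3} follows from \eqref{eq:garding}, which is proved next.

Let $p=\mathrm e^{-\psi}\tilde Kv$. Then $(1-\Delta)^sp=\mathrm e^\psi v$, and $p\in\mathcal W^{s+1}$ because $s>1+n/2$. The reproducing property gives
\[
q(v)=\ip{F\cdot\nabla p+(F\cdot\nabla\psi)p}{p}_s .
\]
Expand this inner product using $\|p\|_s^2=\sum_{l=0}^s\binom sl\|D^lp\|_{L^2}^2$, where $D^lp$ is the full tensor of derivatives of order $l$. The terms with $l<s$ are bounded by $C\|p\|_s\|p\|_{s-1}$. For $l=s$,
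\[
\partial_{i_1}\cdots\partial_{i_s}(F\cdot\nabla p)=F\cdot\nabla\partial_{i_1}\cdots\partial_{i_s}p+\sum_{a=1}^s\sum_{j=1}^n(\partial_{i_a}F_j)\,\partial_j\prod_{b\ne a}\partial_{i_b}\,p+\cdots,
\]
where the omitted terms contain at most $s-1$ derivatives of $p$. After pairing with $D^sp$, the first term integrates by parts to $-\frac12\int(\operatorname{div}F)|D^sp|^2$. Each of the next $s$ terms applies $DF^\top$ to one index of the tensor $D^sp$. Therefore
\[
q(v)\le\int\Omega\,|D^sp|^2+C\|p\|_s\|p\|_{s-1}.
\]

Choose $\omega'\in(\omega_*,\omega)$. Let $\chi$ be a smooth function that vanishes near $X$ and equals one outside a bounded neighborhood of $X$ on which $\Omega\le\omega'$. Since $\chi(1-\Delta)^sp=0$, and since the commutator $[(1-\Delta)^s,\chi]$ has order $2s-1$,
\[
\|\chi p\|_s=\big\|[(1-\Delta)^s,\chi]p\big\|_{-s}\le C\|p\|_{s-1}.
\]
Together with $0\le\|p\|_s^2-\|D^sp\|^2_{L^2}\le C\|p\|_{s-1}^2$, this gives $\int\Omega|D^sp|^2\le\omega'\|p\|_s^2+C\|p\|_{s-1}^2$. Young's inequality now yields \eqref{eq:garding}.

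Finally, $(1-\Delta)^s\mathrm e^{-\psi}$ maps $\tilde H_X$ isometrically into the elements of $\mathcal W^{-s}$ that are supported in $X$. These embed compactly in $\mathcal W^{-s-1}$ by Rellich's theorem, which proves the compactness claim.
\end{proof}

The exponential dot product kernel, on the other hand, violates even a weakened form of \ref{R3}.

\begin{proposition}\label{prop:fock}
Let $\tilde K(x,y)=\exp(x^\top y/\rho)$, let $X$ have an interior point, and let $F$ be polynomial on $X$. If there exists $\omega$ such that $q(v)\le\omega(\|\tilde Kv\|_{\tilde H}^2+\|\nabla\tilde Kv\|_{\tilde H}^2)$ for all finitely supported $v$ on $X$, then $F$ is affine on $X$.
\end{proposition}
\begin{proof}
The inequality says that the entire function
\[
Q(x,y)=\Big(2\omega\big(1+\rho^{-2}x^\top y\big)-\rho^{-1}\big(F(x)^\top y+x^\top F(y)\big)\Big)\tilde K(x,y)
\]
is a positive semidefinite kernel on $X$. Divided differences show that its matrix of Taylor coefficients at an interior diagonal point is positive semidefinite. Summing the Taylor series gives $Q(z,\bar z)\ge0$ on $\mathbb C^n$, and hence $\re F(z)^\top\bar z\le C(1+|z|^2)$.

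Suppose that the leading homogeneous part $F_l$ has degree $l\ge2$. Replacing $z$ by $R\mathrm e^{\mathrm i\theta}z$ and letting $R\to\infty$ gives $\re(\mathrm e^{\mathrm i(l-1)\theta}F_l(z)^\top\bar z)\le0$ for all $\theta$. Thus $F_l(z)^\top\bar z$ vanishes identically, and differentiation in $\bar z$ gives $F_l=0$, a contradiction.
\end{proof}

\section{A Penalized Finite-rank Representation}\label{sec:algorithm}
\subsection{The PCLDMD Algorithm}
Fix any $\kappa>0$. The penalized representation of the closed-loop Liouville operator is
\begin{equation}\label{eq:Lambda}
\Lambda\coloneqq G_r^{-1}\big(\tilde I^\top-\kappa E\big),\qquad E\coloneqq\big(\ip{\beta_i-\varpi_i}{\beta_j-\varpi_j}\big)_{i,j}+\bar w^2\diag(T_1,\ldots,T_M).
\end{equation}
The matrices $G_r$ and $\tilde I$ have entries $\int_0^{T_i}r_j(\gamma_i)\dd t$ and $\int_0^{T_i}d_j(\gamma_i)\dd t$, and they do not depend on the feedback. The remaining inner products are
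\begin{equation}\label{eq:E}
\ip{\beta_i-\varpi_i}{\beta_j-\varpi_j}=\int_0^{T_i}\!\!\int_0^{T_j}\big(u_i(t)-\mu(\gamma_i(t))\big)^\top\big(u_j(\tau)-\mu(\gamma_j(\tau))\big)K_0\big(\gamma_i(t),\gamma_j(\tau)\big)\dd\tau\dd t .
\end{equation}
The matrix $G_\beta$ is never inverted. On disturbance-free closed-loop records, $E=0$ and \eqref{eq:Lambda} is a Liouville DMD as in \cite{LDMD}. Algorithm~\ref{alg} summarizes the method in the diagonalizable case.

\begin{algorithm}
\caption{\label{alg}The PCLDMD algorithm}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Records $(\gamma_i,u_i)_{i=1}^M$, a feedback law $\mu$, an admissible pair $(\tilde K,K_0)$, and numbers $\kappa>0$ and $\bar w\ge0$.
\ENSURE $\{\xi_j,\lambda_j,\varphi_j\}_{j=1}^M$ for use in \eqref{eq:dmd}
\STATE Compute $G_r$, $\tilde I$, and $E$ (see \eqref{eq:Lambda} and \eqref{eq:E})
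\STATE Solve $(\tilde I^\top-\kappa E)W=G_rW\diag(\lambda_1,\ldots,\lambda_M)$ with $W$ invertible
\STATE $\varphi_j\leftarrow\sum_iW_{ij}r_i$
\STATE $[\xi_1\;\cdots\;\xi_M]\leftarrow\big[\int\gamma_1\dd t\;\cdots\;\int\gamma_M\dd t\big](W^\top G_r)^{-1}$
\end{algorithmic}
\end{algorithm}

By \eqref{eq:direct}, the prediction is $\hat x_j(t)=\langle h_{\mathrm{id},j},\hat K(t)\rangle$, where $\hat K(t)=c(t)^\top r$ and
\begin{equation}\label{eq:ode}
G_r\dot c=(\tilde I-\kappa E)c,\qquad G_rc(0)=r(x_0).
\end{equation}

\begin{remark}\label{rem:singular}
Suppose that $G_r$ is singular. Since $E$ is positive semidefinite, $\ker G_r$ has a complement $Z$ such that $a^\top Ec=0$ for all $a\in\ker G_r$ and $c\in Z$. The algorithm is then applied to the compressions of the three matrices to $Z$. The resulting $c(t)\in Z$ still solves \eqref{eq:ode}, because $a^\top G_r$, $a^\top\tilde I$, and $a^\top r(x_0)$ vanish for $a\in\ker G_r$. Section~\ref{sec:prediction} uses only \eqref{eq:ode}, so its results hold in this case as well.
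\end{remark}

\subsection{Stability of the Finite-rank Representation}
Let the pair be admissible, and define the bounded operator $N\eta=\eta-[\eta\bar\mu^\top\;\;0]$ on $H$. For a row vector $\upsilon$ with first entry $\upsilon_0$,
\begin{equation}\label{eq:Nstar}
N^*\big(\upsilon K_0(\cdot,y)\big)=\big(\upsilon-\upsilon_0\bar\mu(y)\big)K_0(\cdot,y).
\end{equation}
In particular, $N^*\beta_i=\beta_i-\varpi_i$.

To account for the disturbances, let $\mathcal H=H\oplus\bigoplus_iL^2(0,T_i)$. Let $b_i=(\beta_i,\bar w\mathbf 1_i)\in\mathcal H$, where $\mathbf 1_i$ is the indicator of the $i$th interval, and let $S$ be the span of the $b_i$. Define
\[
\mathsf R(b,a)=J^*b,\qquad\mathsf N(b,a)=(N^*b,a),\qquad\mathsf D(b,a)=A^*b+\frac1{\bar w}\sum_i\int_0^{T_i}a_i\,\partial\tilde K(\gamma_i)w_i\dd t,
\]
where the last term is omitted if $\bar w=0$. By \eqref{eq:data}, this term has norm at most $\|a\|\max_X\|\partial\tilde K\|$. The norms of $\mathsf R$, $\mathsf N$, and $\mathsf D$ are therefore bounded independently of the data and of $\bar w$. Moreover, $\mathsf Rb_i=r_i$ and $\ip{\mathsf Nb_i}{\mathsf Nb_j}=E_{ij}$, and \eqref{eq:Astar} and the chain rule give $\mathsf Db_i=d_i$. The bilinear form
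\[
\mathfrak a(p,p')\coloneqq\ip{\mathsf Dp}{\mathsf Rp'}-\kappa\ip{\mathsf Np}{\mathsf Np'}
\]
thus satisfies $\mathfrak a(b_j,b_i)=(\tilde I-\kappa E)_{ij}$. Set $L\coloneqq\|A\|+\max_X\|\partial\tilde K\|$.

\begin{proposition}\label{prop:stability}
If the pair is admissible, then for every data set and every $p\in S$,
\begin{equation}\label{eq:energy}
\mathfrak a(p,p)\le\Big(\omega+\frac{L^2}{2\kappa}\Big)\|\mathsf Rp\|^2-\frac\kappa2\|\mathsf Np\|^2 .
\end{equation}
Consequently, $\|\mathrm e^{t\hat A}\|\le\mathrm e^{(\omega+L^2/(2\kappa))t}$ for $t\ge0$. For a Mat\'ern pair and any $\omega_1>\omega_*+L^2/(2\kappa)$, there exists $C$, independent of the data, such that
\begin{equation}\label{eq:discreteGarding}
\langle\hat Ah,h\rangle\le\omega_1\|h\|_{\tilde H}^2+C\|h\|_{s-1}^2\qquad\text{for all }h\in V.
\end{equation}
\end{proposition}
\begin{proof}
Let $b=\sum_j\upsilon^jK_0(\cdot,y_j)$ be a finite sum with $y_j\in X$, and let $v=\sum_j\upsilon_0^j\delta_{y_j}$. Then $J^*b=\tilde Kv$, and \eqref{eq:Astar} and \eqref{eq:Nstar} give $A^*(b-N^*b)=\mathcal Bv$. Hence
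\[
\ip{A^*b}{J^*b}=q(v)+\ip{N^*b}{AJ^*b}\le\omega\|J^*b\|^2+\|A\|\|N^*b\|\|J^*b\| .
\]
By continuity, the inequality holds for all $b\in H_X$. It follows that $\ip{\mathsf Dp}{\mathsf Rp}\le\omega\|\mathsf Rp\|^2+L\|\mathsf Np\|\|\mathsf Rp\|$ for $p\in S$, and Young's inequality gives \eqref{eq:energy}. The growth bound follows because $\langle\hat Ah,h\rangle=\mathfrak a(p,p)$ for $h=c^\top r$ and $p=\sum_ic_ib_i$, with $c\in Z$ in the case of Remark~\ref{rem:singular}. Using \eqref{eq:garding} in place of \ref{R3} gives \eqref{eq:discreteGarding}.
\end{proof}

\section{Convergence of the Direct Prediction}\label{sec:prediction}
Throughout this section, $x:[0,T]\to X$ solves \eqref{eq:closed}, and $C$ denotes constants that are independent of the data, of $\bar w$, and of $x_0$.

\subsection{An Error Bound Along the Queried Trajectory}
Define
\[
z(t)\coloneqq\big(\bar\mu(x(t))K_0(\cdot,x(t)),\,0\big)\in\mathcal H,\qquad\zeta\coloneqq z-P_Sz,\qquad\epsilon\coloneqq\max_{0\le t\le T}\|\zeta(t)\| .
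\]
The number $\epsilon$ measures how well the data cover the states and inputs of this one trajectory. The proofs below use the Landau--Kolmogorov inequality: for $j\ge2$ and any $C^j$ function $y$ from $[0,T]$ to a Hilbert space,
\begin{equation}\label{eq:LK}
\|\dot y\|_\infty\le C_{j,T}\,\|y\|_\infty^{1-1/j}\,\|y\|_{C^j}^{1/j}.
\end{equation}

\begin{proposition}\label{prop:error}
If the pair is admissible, then for every data set,
\[
\max_{0\le t\le T}\Big(|\hat x(t)-x(t)|+\big\|\hat K(t)-\tilde K(\cdot,x(t))\big\|\Big)\le C\epsilon^{1-1/k}.
\]
\end{proposition}
\begin{proof}
Let $p(t)=\sum_ic_i(t)b_i$, so that $\mathsf Rp=\hat K$. Equation \eqref{eq:ode} states that
\begin{equation}\label{eq:galerkin}
\ip{\mathsf R\dot p}{\mathsf Rp'}=\mathfrak a(p,p')\qquad\text{for all }p'\in S .
\end{equation}
By \eqref{eq:Astar} and \eqref{eq:Nstar}, the true trajectory satisfies $\mathsf Rz=\tilde K(\cdot,x(t))$, $\mathsf Dz=\mathsf R\dot z$, and $\mathsf Nz=0$. Hence \eqref{eq:galerkin} also holds with $z$ in place of $p$.

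Let $e=p-P_Sz\in S$, so that $p-z=e-\zeta$. Subtracting the two equations and choosing $p'=e$ gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\mathsf Re\|^2=\mathfrak a(e,e)-\mathfrak a(\zeta,e)+\langle\mathsf R\dot\zeta,\mathsf Re\rangle .
\]
Here $|\mathfrak a(\zeta,e)|\le C\|\zeta\|(\|\mathsf Re\|+\|\mathsf Ne\|)$. The negative term in \eqref{eq:energy} absorbs $\|\mathsf Ne\|$, which leaves
\[
\frac{\mathrm d}{\mathrm dt}\|\mathsf Re\|^2\le C\big(\|\mathsf Re\|^2+\|\zeta\|^2+\|\dot\zeta\|^2\big).
\]
The initial condition in \eqref{eq:ode} makes $\mathsf R(e-\zeta)(0)$ orthogonal to $V$, so $\|\mathsf Re(0)\|\le\|\mathsf R\zeta(0)\|\le C\epsilon$. By \ref{R1}, $\|\zeta\|_{C^k}\le\|z\|_{C^k}\le C$. Thus $\epsilon\le C$, and \eqref{eq:LK} gives $\|\dot\zeta\|_\infty\le C\epsilon^{1-1/k}$. Gr\"onwall's inequality now bounds $\|\mathsf Re\|$, and hence $\|\mathsf R(p-z)\|$, by $C\epsilon^{1-1/k}$. Pairing with $h_{\mathrm{id},j}$ bounds the state error.
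\end{proof}

\begin{corollary}\label{cor:rich}
Let the pair be admissible, let $\bar w=0$, and use the first $M$ members of a rich sequence of records. Then both errors in Proposition~\ref{prop:error} tend to zero as $M\to\infty$, uniformly over all solutions $x:[0,T]\to X$ of \eqref{eq:closed}.
\end{corollary}
\begin{proof}
The projections onto $\vspan\{\beta_1,\ldots,\beta_M\}$ converge strongly to the identity on $H_X$. They therefore converge uniformly on the compact set $\{\bar\mu(y)K_0(\cdot,y):y\in X\}$.
\end{proof}

\subsection{Comparison with the Ambiguity of the Data}
The algorithm uses each record only through its integrals and its endpoints. The variation that the integrals discard is measured by the computable number
\[
\osc\coloneqq\Big(\sum_{i=1}^M\int_0^{T_i}\big\|\bar u_i(t)K_0(\cdot,\gamma_i(t))-\beta_i/T_i\big\|_H^2\dd t\Big)^{1/2}.
\]
Piecewise averages of an $L^2$ function converge to that function, so $\osc$ can be made arbitrarily small by cutting the given experiments into short records. Cutting does not change the function $\mathcal R$.

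\begin{theorem}\label{thm:optimal}
Let $k\ge2$, $s>k+1+n/2$, and $f,g,\mu\in C_b^s$. Let PCLDMD be run with a Mat\'ern pair and any $\kappa>0$. For every finite data set that satisfies \eqref{eq:data} and every solution $x:[0,T]\to X$ of \eqref{eq:closed},
\begin{equation}\label{eq:main}
\max_{0\le t\le T}|\hat x(t)-x(t)|\le C\,\mathcal R(\bar w+\osc)^{\frac{k-1}{k+1}} .
\end{equation}
The constant $C$ depends only on $n$, $m$, $s$, $k$, $X$, $T$, $\kappa$, $\psi$, and bounds on the $C_b^s$ norms of $f$, $g$, and $\mu$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:matern} and \ref{prop:error}, it suffices to show that $\epsilon\le C\mathcal R(\bar w+\osc)^{k/(k+1)}$. Assume that $\epsilon>0$, choose $t_0$ with $\|\zeta(t_0)\|=\epsilon$, and write $\zeta(t_0)/\epsilon=(\eta,a)$. This unit vector is orthogonal to $S$, and its inner product with $z(t_0)$ is $\epsilon$. That is,
\begin{equation}\label{eq:eta}
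\ip{\eta}{\beta_i}=-\bar w\int_0^{T_i}a_i\dd t\quad\text{for all }i,\qquad\eta(x(t_0))\bar\mu(x(t_0))^\top=\epsilon .
\end{equation}
Let $\Theta$ have $\eta$ as its first row and zeros elsewhere, so that $\|\Theta\|_{s-1}\le1$. Along the records,
\[
\eta(\gamma_i(t))\bar u_i(t)^\top=\Big\langle\eta,\bar u_i(t)K_0(\cdot,\gamma_i(t))-\frac{\beta_i}{T_i}\Big\rangle-\frac{\bar w}{T_i}\int_0^{T_i}a_i\dd\tau .
\]
In $\bigoplus_iL^2(0,T_i)$, the first term has norm at most $\osc$ and the second has norm at most $\bar w$. Hence $\Theta$ satisfies \eqref{eq:competitor} with tolerance $\bar w+\osc$, and $y=x_\Theta-x$ satisfies $\|y\|_\infty\le\mathcal R(\bar w+\osc)$.

The perturbed closed-loop field $F_\Theta=F+\Theta\bar\mu^\top$ is bounded in $C_b^k$ independently of the data, so $\|y\|_{C^{k+1}}\le C$. Furthermore,
\[
\dot y=F_\Theta(x_\Theta)-F_\Theta(x)+\Theta(x)\bar\mu(x)^\top .
\]
Evaluating at $t_0$, and using \eqref{eq:eta} and then \eqref{eq:LK} with $j=k+1$, gives
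\[
\epsilon\le|\dot y(t_0)|+C|y(t_0)|\le C\|y\|_\infty^{k/(k+1)},
\]
which completes the proof.
\end{proof}

\begin{corollary}\label{cor:determined}
In the setting of Theorem~\ref{thm:optimal}, consider finitely or countably many disturbance-free experiments in $X$. Let $\mathcal R_\infty$ be the supremum in Definition~\ref{def:radius}, taken over those $\Theta$ in the unit ball for which $[f\;\;g]+\Theta$ reproduces all the experiments exactly. At stage $j$, apply PCLDMD with $\bar w=0$ to the first $j$ experiments (or to all of them, if there are fewer), cut so that $\osc_j\to0$. Then the predictions $\hat x^{(j)}$ satisfy
\[
\limsup_{j\to\infty}\max_{0\le t\le T}|\hat x^{(j)}(t)-x(t)|\le C\mathcal R_\infty^{(k-1)/(k+1)}.
\]
In particular, they converge whenever the experiments determine the trajectory, in the sense that $\mathcal R_\infty=0$.
\end{corollary}
\begin{proof}
Let $\mathcal R_j$ be the ambiguity at stage $j$, and let $\Theta_j$ attain $\mathcal R_j(\osc_j)$ to within $1/j$. Every subsequence has a further subsequence that converges weakly in $\mathcal W^{s-1}$, and hence locally uniformly, to some $\Theta$ in the unit ball. By \eqref{eq:competitor}, $\Theta(\gamma)\bar u^\top=0$ almost everywhere along every experiment. The closed-loop fields are uniformly bounded and uniformly Lipschitz, so $x_{\Theta_j}\to x_\Theta$ uniformly along this subsequence. Thus $\limsup_j\mathcal R_j(\osc_j)\le\mathcal R_\infty$, and \eqref{eq:main} applies.
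\end{proof}

\section{Convergence of the Eigenvalues and the Modes}\label{sec:spectrum}
Convergence of predictions does not by itself imply convergence of eigenvalues. In this section, the compact term in \eqref{eq:discreteGarding} is used to obtain the latter for stabilizing feedback. All spaces are complexified, and $\Phi_t$ denotes the flow of $F$.

Assume that $X$ is forward invariant, that the origin is an equilibrium in the interior of $X$ that attracts every point of $X$, and that the eigenvalues $\nu_1,\ldots,\nu_n$ of $DF(0)$ have negative real parts. Let $\Sigma$ be the family of numbers $\sum_j\alpha_j\nu_j$, counted once for each multi-index $\alpha\in\{0,1,2,\ldots\}^n$.

\begin{theorem}\label{thm:spectrum}
In addition, let the pair be a Mat\'ern pair, let $\bar w=0$, and let the sequence of records be rich, with $G_r$ invertible for every $M$. Let $\hat A_M$ be the PCLDMD operator of the first $M$ records, acting on $V_M$. Suppose that
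\begin{equation}\label{eq:theta}
\omega_*+\frac{L^2}{2\kappa}<\vartheta<0
\end{equation}
and that no member of $\Sigma$ has real part $\vartheta$. Then the following statements hold as $M\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The eigenvalues of $\hat A_M$ in $\{\re\lambda\ge\vartheta\}$, counted with algebraic multiplicity, are eventually equal in number to the members of $\Sigma$ in this half-plane, and they converge to those members.
\item For each such $\lambda\in\Sigma$, let $\Pi_{\lambda,M}$ be the spectral projection of $\hat A_M$ for the eigenvalues that tend to $\lambda$, and let $\Pi_\lambda$ be that of the generator of $h\mapsto h\circ\Phi_t$ on $\tilde H_X$. Then $\Pi_{\lambda,M}P_{V_M}h\to\Pi_\lambda h$ uniformly on $X$ for all $h\in\tilde H_X$. With $\Pi_M=\sum_\lambda\Pi_{\lambda,M}$, the remaining modes satisfy $\|\mathrm e^{t\hat A_M}(1-\Pi_M)\|\le C\mathrm e^{\vartheta t}$ for all $t\ge0$ and all large $M$.
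\item If the simple eigenvalue that tends to zero is replaced by zero, then the direct prediction converges to $\Phi_t(x_0)$ uniformly in $(x_0,t)\in X\times[0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\omega_1\in(\omega_*+L^2/(2\kappa),\vartheta)$. Applied to real and imaginary parts, \eqref{eq:discreteGarding} bounds $\re\langle\hat A_Mh,h\rangle$ for complex $h$. A bounded sequence in $\tilde H_X$ converges weakly if and only if it converges pointwise on $X$. By Proposition~\ref{prop:matern}, it then converges in $\mathcal W^{s-1}$, and hence uniformly.

\emph{Step 1: the limiting semigroup.} Let $U_M(t)=\mathrm e^{t\hat A_M}P_{V_M}$. By Corollary~\ref{cor:rich}, $U_M(t)^*\tilde K(\cdot,y)\to\tilde K(\cdot,\Phi_t(y))$ in norm for each $y\in X$. Together with Proposition~\ref{prop:stability}, this shows that
\begin{equation}\label{eq:weak}
h_M\rightharpoonup h\quad\Longrightarrow\quad U_M(t)h_M\rightharpoonup U(t)h\coloneqq h\circ\Phi_t .
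\end{equation}
The semigroup $U$ is locally bounded and weakly continuous on $\tilde H_X$, and hence strongly continuous \cite[Theorem~I.5.8]{EN}. Let $\mathcal A$ be its generator.

\emph{Step 2: the eigenvalues of $\mathcal A$.} Let $-\alpha_0=\max_j\re\nu_j$. Evaluating \eqref{eq:Omega} at the origin gives $\omega_*\ge-(s-n/2)\alpha_0$. There is therefore a non-integer $\ell\in(0,s-n/2)$ with $-\ell\alpha_0<\omega_1$. The space $\tilde H$ embeds in the H\"older space $C^\ell$. Let $\mathcal Th$ be the Taylor polynomial of $h$ at the origin of degree less than $\ell$. The map $\mathcal T$ is bounded and onto.

Since $F(0)=0$, one has $\mathcal TU(t)=\mathrm e^{tB}\mathcal T$, where $B$ is the truncation of $F\cdot\nabla$. The matrix $B$ is block triangular with respect to degree, and its eigenvalues are the numbers $\sum_j\alpha_j\nu_j$ with $|\alpha|<\ell$. These include all members of $\Sigma$ with real part at least $\omega_1$. If $\mathcal Th=0$, then $|h(y)|\le C|y|^\ell$, so
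\begin{equation}\label{eq:flat}
h(\Phi_t(y))=o(\mathrm e^{\omega_1t})\quad\text{as }t\to\infty,\text{ for each }y\in X.
\end{equation}
An eigenfunction of $\mathcal A$ with $\re\lambda\ge\vartheta$ thus has $\mathcal Th\ne0$, and so $\lambda\in\Sigma$.

\emph{Step 3: a uniform resolvent bound.} Let $\Gamma$ be the half-plane $\{\re\lambda\ge\vartheta\}$ with arbitrarily small open discs about the points of $\Sigma$ removed. The claim is that, for large $M$, the resolvents $(\lambda-\hat A_M)^{-1}$ exist and are uniformly bounded on $\Gamma$.

Otherwise, along a subsequence, there are $\lambda_M\in\Gamma$ and unit vectors $h_M\in V_M$ with $(\lambda_M-\hat A_M)h_M\to0$ and $h_M\rightharpoonup h$. By \eqref{eq:discreteGarding},
\[
\vartheta\le\re\lambda_M\le\omega_1+C\|h_M\|^2_{s-1}+o(1).
\]
Thus $h\ne0$, and $\re\lambda_M$ is bounded. Variation of constants gives $U_M(t)h_M-\mathrm e^{\lambda_Mt}h_M\to0$. At a point $y\in X$ with $h(y)\neq0$, \eqref{eq:weak} then gives $\mathrm e^{\lambda_Mt}\to h(\Phi_t(y))/h(y)$ for all $t\ge0$. By dominated convergence, $\int_0^\tau\mathrm e^{\lambda_Mt}\dd t$ has a nonzero limit for small $\tau>0$, so the $\lambda_M$ are bounded. Any limit point $\lambda\in\Gamma$ satisfies $U(t)h=\mathrm e^{\lambda t}h$, which contradicts Step 2.

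Now let $\lambda\in\Gamma$ and $\phi_M\rightharpoonup\phi$. The bounded sequence $h_M=(\lambda-\hat A_M)^{-1}P_{V_M}\phi_M$ satisfies
\[
h_M-\mathrm e^{-\lambda t}U_M(t)h_M=\int_0^t\mathrm e^{-\lambda\tau}U_M(\tau)\phi_M\dd\tau .
\]
By \eqref{eq:weak}, every weak limit point $h$ satisfies the same identity with $U$ and $\phi$, so $(\lambda-\mathcal A)h=\phi$. Hence $\lambda-\mathcal A$ is onto, and it is injective by Step 2. Therefore $h_M\rightharpoonup(\lambda-\mathcal A)^{-1}\phi$. Integration around each disc yields, for its center $\lambda$,
\begin{equation}\label{eq:proj}
\Pi_{\lambda,M}P_{V_M}\phi_M\rightharpoonup\Pi_\lambda\phi .
\end{equation}

\emph{Step 4: multiplicities.} If $\mathcal Th=0$, then by \eqref{eq:flat} the Laplace transform of $h(\Phi_t(y))$ continues $((\lambda-\mathcal A)^{-1}h)(y)$ holomorphically to $\{\re\lambda>\omega_1\}$. Thus $\Pi_\lambda h=0$. It follows that $\mathcal T$ maps $\ran\Pi_\lambda$ bijectively onto the corresponding spectral subspace of $B$. The rank of $\Pi_\lambda$ is therefore the multiplicity of $\lambda$ in $\Sigma$.

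By \eqref{eq:proj}, the rank of $\Pi_{\lambda,M}$ is eventually at least that of $\Pi_\lambda$. Suppose that it is larger along a subsequence, and choose unit vectors $h_M\in\ran\Pi_{\lambda,M}$ orthogonal to $\ran\Pi_\lambda$. By \eqref{eq:proj}, each weak limit point lies in $\ran\Pi_\lambda$, so $h_M\rightharpoonup0$. Then $\|U_M(t)h_M\|_{s-1}\to0$ for all $t$, by \eqref{eq:weak}. Integrating \eqref{eq:discreteGarding} in time gives $\limsup_M\|U_M(t)h_M\|\le\mathrm e^{\omega_1t}$. On the other hand, integration over the boundary of the disc gives
\[
h_M=\frac1{2\pi\mathrm i}\oint\mathrm e^{-zt}(z-\hat A_M)^{-1}U_M(t)h_M\dd z .
\]
By Step 3, $1\le C\mathrm e^{(\omega_1-\vartheta)t}$ for all $t\ge0$, which is false. This proves (a).

\emph{Step 5: the remaining modes.} The first claim in (b) follows from \eqref{eq:proj}. By Step 3 and the maximum principle, $(\lambda-\hat A_M)^{-1}(1-\Pi_M)$ is bounded on $\{\re\lambda\ge\vartheta\}$, uniformly for large $M$. The Gearhart--Pr\"uss theorem states that a strongly continuous semigroup on a Hilbert space is $O(\mathrm e^{\vartheta t})$ if the resolvent of its generator exists and is bounded on this half-plane \cite[Theorem~V.1.11]{EN}. Apply it to the direct sum, over large $M$, of the restrictions of $\mathrm e^{t\hat A_M}$ to $\ker\Pi_M$. This direct sum is a strongly continuous semigroup by Proposition~\ref{prop:stability}, so (b) follows.

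For (c), the modified prediction of the observable $h$ is
\[
\Pi_{0,M}P_{V_M}h+\mathrm e^{t\hat A_M}(1-\Pi_{0,M})P_{V_M}h .
\]
On a bounded time interval, it differs from the unmodified prediction by $o(1)$, so it converges there by Corollary~\ref{cor:rich}. By (b) and the contour integrals around the nonzero points of $\Sigma$, the second term decays exponentially in $t$, uniformly for large $M$. The first term converges uniformly to $\Pi_0h$. This is the constant $h(0)$, because the constants span $\ran\Pi_0$ and evaluation at the origin is invariant under $U$. Since $\Phi_t\to0$ uniformly on $X$, (c) follows.
\end{proof}

For a simple $\lambda$, part (b) says that the term $\xi_j\varphi_j$ of \eqref{eq:dmd} converges uniformly to the corresponding term of the Koopman mode expansion of the closed loop.

\begin{remark}\label{rem:attain}
If $f$, $g$, and $\mu$ are $C^\infty$, then \eqref{eq:theta} can be met for every closed loop considered in this section and every $\vartheta<0$. First choose linear coordinates in which $DF(0)+DF(0)^\top$ is negative definite, and then choose $s$ so large that $\Omega(0)<\vartheta$. A converse Lyapunov theorem \cite[Theorem~4.17]{Khalil} supplies a smooth function whose derivative along $F$ is negative on $X\setminus\{0\}$. If $\psi$ equals a large multiple of this function near $X$, then $\omega_*<\vartheta$. Finally, choose $\kappa$ large. These choices depend on the closed loop but not on the data. If $DF+DF^\top$ is negative definite on all of $X$, then $\psi=0$ suffices for large $s$.
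\end{remark}

\section{Divergence Without the Penalty or Without Dissipativity}\label{sec:divergence}
In this section, $X$ is convex with nonempty interior $X^\circ$, the system is $\dot x=u$, and $\bar w=0$. Thus $F=\mu$ and $Ah=[0\;\;\nabla h^\top]$. Records are $C^1$ paths in $X^\circ$. After rescaling time, a path and its duration form a point of an open subset of $C^1([0,1],\R^n)\times\R$. Sequences of records then form a Baire space in the product topology, and \emph{generic} means belonging to a dense $G_\delta$ subset of this space. Fix $x_0\in X$.

It is convenient to extend both algorithms to more general data. A \emph{datum} is a pair $(\sigma,\upsilon)$ of a scalar and an $\R^n$-valued finite measure on $X$. It determines
\[
r=\tilde K\sigma,\quad d=\int\partial\tilde K\dd\upsilon,\quad\beta=[K_0\sigma\;\;(K_0\upsilon)^\top],\quad\varpi=[K_0\sigma\;\;(K_0(F\sigma))^\top],\quad e=\beta-\varpi .
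\]
A record is the datum $(\int\delta_{\gamma}\dd t,\int u\,\delta_{\gamma}\dd t)$. Let $h\in\tilde H_X$ be the first coordinate function. For a list of data with independent functions $r$, the first component of \eqref{eq:direct} is $\hat x_1(t)=\langle\mathrm e^{tB}P_V\tilde K(\cdot,x_0),h\rangle$. Here, for any two data in the span of the list,
\begin{equation}\label{eq:B}
\ip{Br}{r'}=\ip{d}{r'}-\kappa\ip{e}{e'}\quad\text{(PCLDMD)},\qquad\ip{Br}{r'}=\ip{P_\beta\varpi}{Ar'}\quad\text{(CLDMD)},
\end{equation}
where $P_\beta$ projects onto the span of the functions $\beta$. The prediction depends only on the span of the list. At a list with independent functions $r$, it is continuous under bounded weak-$*$ convergence of the list, locally uniformly in $t$.

\begin{lemma}\label{lem:adjoin}
Consider a list that consists of some given records, a datum $(\delta_{y_0},0)$, and finitely many data $(v_l,a_l\delta_{y_l})$. Here $y_0,y_l\in X^\circ$, $a_l\in\R^n$, and each $v_l$ is a finitely supported signed measure on $X^\circ$. If the functions $r$ of this list are independent, then its prediction is a locally uniform limit of predictions obtained by adding finitely many records to the given ones.
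\end{lemma}
\begin{proof}
First let $v\ge0$ be finitely supported in $X^\circ$, and let $y\in X^\circ$. Consider a path that starts at $y$, visits each atom of $v$, rests there for $\tau$ times the mass of the atom, and returns to $y$ along the same segment. The path then moves to $y+\tau a$. Let all the motion take total time $\tau^2$. The excursions cancel in the second component of the datum, so $1/\tau$ times this record converges to $(v,a\delta_y)$ as $\tau\to0$.

For signed $v_l$, let $\sigma_0=\delta_{y_0}+\tau\sum_l|v_l|$. The data $(\sigma_0,0)$ and $(\sigma_0+\tau v_l,\tau a_l\delta_{y_l})$ are of the kind just treated. They have the same span as $(\sigma_0,0)$ and the $(v_l,a_l\delta_{y_l})$. Letting $\tau\to0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:blowup}
Let $V_0\subset\tilde H_X$ be finite dimensional, let $r_*$ be a unit vector orthogonal to $V_0$, and let $r^j\to r_*$. Let $B_j$ be operators on $V^j=V_0+\R r^j$, and let $\theta_j\to\infty$. Suppose that $\|B_j|_{V_0}\|=o(\theta_j)$ and $B_jr^j/\theta_j\to z_*$, where
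\begin{equation}\label{eq:nondeg}
\ip{z_*}{r_*}>0,\qquad\ip{z_*}{h}\ne0,\qquad r_*(x_0)\ne0 .
\end{equation}
Then $|\langle\mathrm e^{tB_j}P_{V^j}\tilde K(\cdot,x_0),h\rangle|\to\infty$ for every $t>0$.
\end{lemma}
\begin{proof}
The operators $B_jP_{V^j}/\theta_j$ converge in norm to $Z=\ip{\cdot}{r_*}z_*$. This operator has the simple eigenvalue $\ip{z_*}{r_*}$ and vanishes on the complementary spectral subspace. Hence $B_jP_{V^j}$ has a simple real eigenvalue $\lambda_j\sim\theta_j\ip{z_*}{r_*}$ whose spectral projection tends to $Z/\ip{z_*}{r_*}$, and its complementary part has norm $o(\theta_j)$. After multiplication by $\mathrm e^{-\lambda_jt}$, the inner product in the statement thus tends to $r_*(x_0)\ip{z_*}{h}/\ip{z_*}{r_*}\neq0$.
\end{proof}

The next theorem uses a domain condition of the kind assumed for CLDMD in \cite{RK}:
\begin{enumerate}[label={(R\arabic*)},leftmargin=*,start=4]
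\item\label{R4} For each finite measure $\sigma$ on $X$, the function $F\cdot\nabla\tilde K\sigma$ agrees on $X$ with an element of $\tilde H$.
\end{enumerate}
It holds for the exponential dot product kernel and polynomial $F$, since $F\cdot\nabla\tilde K\sigma$ is then entire of exponential type.

\begin{theorem}\label{thm:divergence}
For the system $\dot x=u$, consider any one of the following methods:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item PCLDMD, with any $\kappa>0$ and a pair that satisfies \ref{R1} and \ref{R4} but not \ref{R3};
\item CLDMD, with $\tilde K(x,y)=K_0(x,y)=\exp(x^\top y/\rho)$ and a feedback law that is a non-affine polynomial on $X$;
\item CLDMD, with a Mat\'ern pair and any feedback law in $C_b^s$, including $\mu=0$.
\end{enumerate}
A generic sequence of records is rich, has invertible Gram matrices, and produces direct predictions $\hat x^{(M)}$ such that
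\[
\limsup_{M\to\infty}\max_{t_1\le t\le t_2}|\hat x^{(M)}(t)|=\infty\qquad\text{for all }0\le t_1<t_2 .
\]
\end{theorem}
\begin{proof}
\emph{Reduction.} In each case the RKHSs contain the polynomials near $X$, so $\sigma\mapsto\tilde K\sigma$ and $\sigma\mapsto K_0\sigma$ are injective. Distinct translates of a nonzero compactly supported measure are linearly independent, as the Fourier transform shows. An arbitrarily small translation of a record therefore moves its occupation kernel out of any given finite-dimensional space. Hence, for each $M$, independence of $r_1,\ldots,r_M$ modulo $\vspan\{h,\tilde K(\cdot,x_0)\}$ is an open and dense condition. A generic sequence is also dense in the space of records. It is then rich, because every datum $(\delta_y,a\delta_y)$ with $y\in X^\circ$ is a limit of multiples of records.

For a fixed interval and a fixed bound, the set of sequences for which some prediction exceeds the bound somewhere on the interval is open. By Baire's theorem, it suffices to show that any $M$ records with the above independence property have finite extensions whose predictions are arbitrarily large on a given interval. Adjoin $(\delta_{y_0},0)$, with $y_0$ chosen to preserve the independence. Call the resulting data \emph{old}, and let $V_0$ be the span of their functions $r$. Then neither $h$ nor $\tilde K(\cdot,x_0)$ lies in $V_0$. Further data are adjoined by means of Lemma~\ref{lem:adjoin}, and all measures $v$ below are finitely supported in $X^\circ$.

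\emph{A construction common to (a) and (b).} Choose a unit vector $r_*\in\tilde H_X$, orthogonal to $V_0$, with $\ip{r_*}{h}r_*(x_0)\ne0$. Since \ref{R3} fails, continuity and scaling give measures $v'$ with $\tilde Kv'\to0$ and $q(v')\to\infty$. In case (b), Proposition~\ref{prop:fock} allows $\nabla\tilde Kv'\to0$ as well. For fixed $v$, \ref{R4} shows that $q(v+v')=q(v)+q(v')+o(1)$. A diagonal choice now gives measures $v_j$ with
\[
r^j\coloneqq\tilde Kv_j\to r_*,\qquad\theta_j\coloneqq q(v_j)\to\infty,
\]
and, in case (b), $\|\nabla r^j\|=o(\theta_j)$. By \ref{R4}, the inner products of $\mathcal Bv_j$ with fixed elements of $V_0$ are bounded, while $\ip{\mathcal Bv_j}{r^j}=\theta_j$. Hence $P_{V^j}\mathcal Bv_j/\theta_j\to r_*$. Lemma~\ref{lem:blowup} thus applies, with $z_*=r_*$, to any operators that satisfy
\begin{equation}\label{eq:target}
B_jr^j=P_{V^j}\mathcal Bv_j\qquad\text{and}\qquad\|B_j|_{V_0}\|=o(\theta_j).
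\end{equation}

Fix $j$. Adjoin $(v_j,0)$ and one \emph{impulse} $(\tau v_{y,a},a\delta_y)$ for each atom $y$ of $v_j$ and each standard basis vector $a$. The measures $v_{y,a}$ are chosen to keep the functions $r$ independent, and $\tau>0$ tends to zero. Let $Y\subset H$ be the span of the functions $[0\;\;a^\top]K_0(\cdot,y)$. The datum $(v_j,0)$ has $d=0$, $e\in Y$, and $-A^*e=\mathcal Bv_j$.

\emph{Case (a).} At $\tau=0$, the map $c\mapsto(\sum_ic_ir_i,\sum_ic_ie_i)$ is injective. It is therefore bounded below uniformly for small $\tau\ge0$, and Young's inequality gives
\[
c^\top(\tilde I-\kappa E)c\le C_j\,c^\top G_rc-\tfrac\kappa2c^\top Ec .
\]
Consequently, the predictions are $O(\mathrm e^{C_jt})$ uniformly in $\tau$, and $\lambda G_r-\tilde I+\kappa E$ is invertible for $\lambda>C_j$, even at $\tau=0$. The Laplace transform of the solution of \eqref{eq:ode} thus converges, as $\tau\to0$, to the solution of $(\lambda G_r-\tilde I+\kappa E)c=r(x_0)$ at $\tau=0$.

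The rows of this system that belong to the impulses say that the total mismatch is orthogonal to $Y$. Eliminating the impulses leaves the resolvent equation of the operator $B_j$ on $V^j$ given by
\[
\ip{B_jr}{r'}=\ip{d-A^*P_Ye}{r'}-\kappa\ip{e-P_Ye}{e'} .
\]
The last term vanishes if either datum is $(v_j,0)$. Hence $B_jr^j=P_{V^j}\mathcal Bv_j$, and $B_j|_{V_0}$ is bounded independently of $j$, so \eqref{eq:target} holds. The uniform bound and the convergence of the Laplace transforms imply that the predictions converge weak-$*$ in $L^\infty(t_1,t_2)$ to the prediction of $B_j$. The supremum norm is lower semicontinuous under this convergence, so case (a) follows.

\emph{Case (b).} As $\tau\to0$, the space $V$ does not change, and the span of the functions $\beta$ converges to the span of $Y$, the old functions $\beta$, and $[K_0v_j\;\;0]$. For a fixed datum $(\sigma',\upsilon')$, one has $\ip{\varpi}{\beta'}=\langle r,\tilde K\sigma'+F\cdot\tilde K\upsilon'\rangle$, which is continuous in $r$. By \eqref{eq:B}, the limiting operator is thus the compression to $V$ of a bounded finite-rank operator $Q:r\mapsto A^*P_\beta\varpi$ that does not depend on the $v_{y,a}$.

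Now let the functions $\tilde Kv_{y,a}$ converge to independent vectors in $\tilde H_X$ that are orthogonal to $V^j$, to $\ran Q$, and to $\tilde K(\cdot,x_0)$. In this limit, the evolution stays in $V^j$ and is generated by $B_j=P_{V^j}Q$. The function $\varpi$ of $(v_j,0)$ lies in the range of $P_\beta$, so $Qr^j=\mathcal Bv_j$. For old data, $|\ip{B_jr}{r'}|\le\|\varpi\|\|\nabla r'\|$. Since $\|\nabla r^j\|=o(\theta_j)$, \eqref{eq:target} holds and case (b) follows.

\emph{Case (c).} Fix $y\in X^\circ$ and $a\neq0$, and let $b=[0\;\;a^\top]K_0(\cdot,y)$. Let $b'$ be the component of $b$ orthogonal to the old functions $\beta$, and let $d_*=A^*b'/(1+\|b'\|^2)$. The function $d_*\in\tilde H_X$ represents a nonzero directional derivative at $y$ plus a combination of point evaluations. This functional is not a measure, so $d_*\notin V_0$.

Choose a unit vector $r_*\in\tilde H_X$, orthogonal to $V_0$, with $\ip{d_*}{r_*}>0$ and $\ip{r_*}{h}r_*(x_0)\neq0$. Let $z_*=P_{V_0}d_*+\ip{d_*}{r_*}r_*$. Rotating $r_*$ slightly toward a direction orthogonal to $V_0$, $r_*$, $d_*$, $h$, and $\tilde K(\cdot,x_0)$ changes $\ip{z_*}{h}$. It can therefore be assumed that \eqref{eq:nondeg} holds.

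By Rellich's theorem, the norms $\|K_0v\|_{H_0}$ and $\|\tilde Kv\|_{\tilde H}$ are not equivalent. Hence there are measures $v_j$ with $r^j=\tilde Kv_j\to r_*$ and $\theta_j\coloneqq\|K_0v_j\|\to\infty$. The unit vectors $\phi_j=K_0v_j/\theta_j$ tend weakly to zero in $H_0$, because $\tilde H$ is dense in $H_0$. Adjoin the single datum $(v_j,\theta_ja\delta_y)$. It satisfies
\[
\beta/\theta_j=[\phi_j\;\;0]+b,\qquad\ip{\varpi/\theta_j}{\eta}=\big\langle\phi_j,\eta\bar\mu^\top\big\rangle\quad\text{for all }\eta\in H .
\]
The last inner product tends to zero for fixed $\eta$, and it equals one for $\eta=[\phi_j\;\;0]$. The component of $\beta/\theta_j$ orthogonal to the old functions $\beta$ is $[\phi_j\;\;0]+b'+o(1)$. Therefore
\[
P_\beta\varpi/\theta_j=\frac{[\phi_j\;\;0]+b'}{1+\|b'\|^2}+o(1).
\]
Since $A^*[\phi_j\;\;0]=0$, \eqref{eq:B} gives $B_jr^j/\theta_j\to z_*$. The restrictions $B_j|_{V_0}$ are uniformly bounded because $A$ is bounded. Lemma~\ref{lem:blowup} completes the proof.
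\end{proof}

Corollary~\ref{cor:rich} and part (a) combine into an equivalence. For the integrator, and among pairs that satisfy \ref{R1}, \ref{R2}, and \ref{R4}, PCLDMD converges on every rich sequence if and only if \ref{R3} holds. Part (a) also applies to exponential dot product kernels when $K_0$ has a smaller parameter than $\tilde K$ and the feedback is a non-affine polynomial. In that case, \ref{R1} follows from the bounds on differential operators in \cite{RK}, and \ref{R3} fails by Proposition~\ref{prop:fock}.

\section{Discussion}\label{sec:discussion}
Theorem~\ref{thm:optimal} shows that linearity of the model is not in itself an obstacle to accurate prediction on a fixed horizon. Theorem~\ref{thm:divergence} identifies two obstacles that are present in CLDMD: the intermediate projection and a non-dissipative kernel. The divergence is proved for the integrator and for topologically generic data. No claim is made about a particular random sampling scheme, or about the cause of the error in the Duffing experiment of \cite{RK}.

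The positive results have limits as well. They require $C^s$ dynamics and feedback, whereas the problem in \cite{RK} is posed for locally Lipschitz functions. The competitors in Definition~\ref{def:radius} lie in $\mathcal W^{s-1}$, so a method that exploits more smoothness may do better than $\mathcal R$. The constant in \eqref{eq:main} can grow exponentially with $T$, and the exponent is not claimed to be sharp. Theorem~\ref{thm:spectrum} covers a single attracting equilibrium, and in general its kernel requires knowledge of a Lyapunov function.

The analysis allows disturbances in the dynamics, but it assumes exact state measurements and exact evaluation of integrals. Measurement noise, quadrature error, and rounding error are not treated, and no numerical experiments are reported.

\section{Conclusion}\label{sec:conclusion}
In this paper, a closed-loop DMD is obtained from open-loop records by damping the mismatch between the recorded inputs and the queried feedback law. For smooth systems and Mat\'ern kernels, the model obeys one growth bound on all data sets, and its finite-horizon error is bounded by a power of the ambiguity in the data that approaches one with increasing smoothness. For stabilizing feedback, rich disturbance-free data, and an adapted kernel and penalty, its dominant eigenvalues and modes converge as well. For this class of systems, the results supply the convergence guarantees that the eigendecomposition approach to control Liouville operators has lacked.

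\end{document}
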